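\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cid}{\stackrel{d}{\longrightarrow}}
\newcommand{\cip}{\stackrel{p}{\longrightarrow}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[The spatial sign covariance matrix without inverse moments]{The spatial sign covariance matrix with unknown location and no inverse moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A location estimator is given for which the spatial sign covariance matrix has the same normal limit as with known location at every symmetric distribution, in any dimension and without any inverse moment condition. The spatial median lacks this property. We derive the limit it produces at a singularity and show that its use can slow the rate to $n^{-1/4}$.
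\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\Hi$ be $\R^p$ or any real separable Hilbert space, with norm $|\cdot|$. The \emph{spatial sign} is $s(x)=x/|x|$, with the convention $s(0)=0$. We put $Q(x)=s(x)\otimes s(x)$, which in $\R^p$ is the matrix $s(x)s(x)^T$, and write $\|\cdot\|$ for the Hilbert--Schmidt norm. Given independent $X,X_1,X_2,\ldots$ with distribution $F$, the population and sample versions of the \emph{spatial sign covariance matrix (SSCM) with location $u$} are
\[
 S(F,u)=E\,Q(X-u),\qquad S_n(u)=\frac1n\sum_{i=1}^n Q(X_i-u).
\]
We keep this name in infinite dimension. The SSCM \citep{Visuri2000} underlies a standard robust method of principal component analysis for multivariate and functional data \citep{Locantore1999,Gervini2008}. For every $F$ and fixed $t$, the central limit theorem gives
\begin{equation}\label{eq:known}
 \sqrt n\,\{S_n(t)-S(F,t)\}\cid N(0,W),
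\end{equation}
where $W$ is the covariance operator of $Q(X-t)$.

In applications $t$ has to be replaced by an estimator $t_n$. \citet*[Theorem~2]{DVT2014} proved that \eqref{eq:known} survives this replacement if $E|t_n-t|^4=O(n^{-2})$, if
\begin{equation}\label{eq:inv}
 E|X-t|^{-3/2}<\infty,
\end{equation}
and if $E\{s(X-t)^{\otimes m}/|X-t|\}=0$ for $m=1,3$. The last condition holds when $F$ is symmetric about $t$. Their Theorem~3 gives the linear correction that is needed without it. \citet*[Theorem~3.2]{BRS2019} extended the expansion to Hilbert spaces and to all $\sqrt n$-consistent $t_n$, still under \eqref{eq:inv}. This is the most general published version known to us.

Condition \eqref{eq:inv} reflects the discontinuity of $s$ at the origin, and it cannot simply be deleted. When much mass lies near $t$, a location error of order $n^{-1/2}$ changes the SSCM by much more than $n^{-1/2}$. The simulations of \citet[Section~3.2]{DVT2014} suggest that the spatial median compensates for this by converging faster, and they pose the theoretical study of the effect as an open problem.

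We show that, with a suitable location estimator, \emph{no condition on the mass near $t$ is needed}. Our only assumption is
\begin{equation}\label{eq:S}
 E\big\{\langle s(X-t),v\rangle^3\ \big|\ |X-t|\big\}=0\quad\text{a.s., for every }v\in\Hi. \tag{S}
\end{equation}
This is a conditional form of the symmetry condition above, and it is meaningful without inverse moments. It holds whenever $X-t$ and $t-X$ have the same distribution.

The spatial median makes the sum of all spatial signs small. Our estimator does so in every ball around the candidate point. With $w_h(x)=(1-|x|/h)_+$ and $0/0=0$, define
\begin{equation}\label{eq:T}
 T_n(u)=\sup_{h>0}\ \frac{\big|\sum_{i=1}^n w_h(X_i-u)\,s(X_i-u)\big|}{\big\{n\sum_{i=1}^n w_h(X_i-u)\big\}^{1/4}}.
\end{equation}
We call any estimator $\hat t_n$ with $T_n(\hat t_n)\le\inf_u T_n(u)+1$ a \emph{multiscale spatial median}. The criterion requires no choice of bandwidth and is invariant under translations, orthogonal transformations and changes of scale.

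A measurable $\hat t_n$ always exists. Locally in $u\notin\{X_1,\ldots,X_n\}$, the ratio in \eqref{eq:T} is continuous in $(u,1/h)$, up to $1/h=0$, and vanishes for small $h$. So $T_n$ is continuous off the data. It therefore suffices to list the data points, followed by a countable dense subset of $\Hi$, and to take the first entry that comes within $1$ of the infimum.

Adaptive estimation of a center of symmetry has a long history in one dimension; see \citet{Stone1975} and, recently, \citet{WG2026}. The idea closest to ours is that of \citet{CV2025}, who accept a univariate center if it passes balance tests on all intervals. For multiscale test statistics in general see \citet{DS2001}. These works do not concern scatter estimation.

Section~\ref{sec:asym} contains a distribution-free error bound, the central limit theorem under \eqref{eq:S}, and an expansion without symmetry that includes the earlier limit theorems. Section~\ref{sec:med} answers the question about the spatial median and shows what is lost without symmetry. The appendix contains the proofs.

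\section{Asymptotic theory}
\label{sec:asym}

We begin with a bound that gives consistency at the parametric rate, uniformly in the distribution and the dimension.

\begin{theorem}\label{th:bound}
If \eqref{eq:S} holds, then for all $n\ge1$ and $\tau>0$, with probability at least $1-7e^{-\tau^2/4}$, we have $T_n(t)\le\tau$ and
\[
 \sqrt n\,\|S_n(u)-S(F,t)\|\le 34\,T_n(u)+43\,\tau\qquad\text{for all }u\in\Hi.
\]
On the same event, $\sqrt n\,\|S_n(\hat t_n)-S(F,t)\|\le 77\tau+34$.
\end{theorem}

By the Borel--Cantelli lemma, $S_n(\hat t_n)$ is strongly consistent. Our main result says that, to first order, nothing is lost by not knowing $t$.

\begin{theorem}\label{th:main}
If \eqref{eq:S} holds, then $E\|\sqrt n\{S_n(\hat t_n)-S_n(t)\}\|^k\to0$ for every $k>0$, and
\[
 \sqrt n\,\{S_n(\hat t_n)-S(F,t)\}\cid N(0,W).
\]
More generally, under \eqref{eq:S} every estimator $t_n$ with $T_n(t_n)=O_P(1)$ satisfies $\sqrt n\{S_n(t_n)-S_n(t)\}\cip0$ and hence gives the same normal limit.
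\end{theorem}

Some comments on these two theorems are in order.
\begin{enumerate}[(I)]
\item One estimator serves for all symmetric $F$. The distribution may have atoms, at $t$ or elsewhere, it may be concentrated on or near a line, and it need not have a moment of any positive or negative order.
\item The hypothesis $T_n(t_n)=O_P(1)$ takes the place of both \eqref{eq:inv} and the rate condition on $t_n$. It concerns an observable quantity. The function $T_n$ is not convex, and we do not study fast algorithms for minimizing it. However, Theorem~\ref{th:bound} certifies the output of any numerical search, whether or not the search has found the minimum.
\item Theorem~\ref{th:main} concerns a fixed $F$. We claim uniformity in $F$ only for Theorem~\ref{th:bound}.
\end{enumerate}

Theorem~\ref{th:main} rests on an expansion that needs no symmetry. Let $s_h(x)=x/\max(h,|x|)$, $h>0$, be the multivariate form of the score function of \citet{Huber1964}, and put
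\[
 \Delta_n(h,u)=\frac1{\sqrt n}\sum_{i=1}^n\{s_h(X_i-t)-s_h(X_i-u)\}.
\]
Define linear maps $\ell(x)$ and $B_r$, $r>0$, from $\Hi$ to the Hilbert--Schmidt operators by
\[
 \ell(x)u=2\langle s(x),u\rangle Q(x)-s(x)\otimes u-u\otimes s(x),\qquad
 B_r=E\Big[\frac{\ell(X-t)}{|X-t|}\one_{\{|X-t|>r\}}\Big].
\]

\begin{theorem}\label{th:gen}
Let $F$ and $t$ be arbitrary. If
\begin{enumerate}[(I)]
\item $\sup_{h>0}|\Delta_n(h,t_n)|=O_P(1)$,
\item $\omega_n(H)=\sup_{0<h\le H}|\Delta_n(h,t_n)-\Delta_n(H,t_n)|$ satisfies
\[
 \lim_{H\downarrow0}\limsup_{n\to\infty}P\{\omega_n(H)>\varepsilon\}=0\qquad\text{for every }\varepsilon>0,
\]
\item $B_r$ converges in operator norm to some $B$ as $r\downarrow0$,
\end{enumerate}
then $\sqrt n\,(t_n-t)=O_P(1)$ and
\[
 \sqrt n\,\{S_n(t_n)-S_n(t)\}=B\sqrt n\,(t_n-t)+o_P(1).
\]
\end{theorem}

This contains Theorems~2 and~3 of \citet{DVT2014} and Theorem~3.2 of \citet{BRS2019}. To see this, let $t=0$, $\sqrt n\,t_n=O_P(1)$ and $E|X|^{-1}<\infty$. Dominated convergence gives (III). The inequality $|s_h(x)-s_h(x-u)|\le2|u|/|x|$ gives (I). For $|t_n|\le H$ it also gives
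\[
 \omega_n(H)\le4\sqrt n\,|t_n|\cdot\frac1n\sum_{i=1}^n|X_i|^{-1}\one_{\{|X_i|<2H\}},
\]
and (II) follows. The point of (I) and (II) is that they can still be met when all inverse moments are infinite.

\section{The spatial median as location estimator}
\label{sec:med}

In this section $\Hi=\R^p$, $p\ge2$. We write $\mu(F)$ for a spatial median of $F$, that is, a minimizer of $E(|X-u|-|X|)$, and $\mu_n$ for a spatial median of the sample. We show that $\mu_n$ cannot replace $\hat t_n$ in Theorem~\ref{th:main} (Subsection~\ref{sub:sing}) or in the last assertion of Theorem~\ref{th:bound} (Subsection~\ref{sub:line}).

\subsection{Singularity distribution}
\label{sub:sing}

For $\gamma>0$, let $F_{\gamma,p}$ be the spherical distribution with $P(|X|\le r)=r^{2\gamma}$, $0\le r\le1$. This is the family simulated by \citet{DVT2014}, and $S(F_{\gamma,p},0)=I_p/p$. Put $\kappa=0$ for $\gamma\ge1/2$, and
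\[
 \kappa=\frac{\sqrt\pi\,\Gamma(1-\gamma)}{\Gamma(\frac12-\gamma)}\cdot
 \frac{\Gamma(\frac p2+1)\,\Gamma(\frac{p+1}2+\gamma)}{\Gamma(\frac{p+1}2)\,\Gamma(\frac p2+1+\gamma)}
 \qquad\text{for }0<\gamma<1/2.
\]

\begin{theorem}\label{th:sing}
If $F=F_{\gamma,p}$, then
\[
 \sqrt n\,\{S_n(\mu_n)-I_p/p\}\cid \Xi+\kappa\,|Z|\,\{Q(Z)-I_p/p\},
\]
where $\Xi\sim N(0,W)$ and $Z\sim N(0,I_p/p)$ are independent. The limit has mean zero and covariance $(1+\kappa^2)W$. It is normal if and only if $\gamma\ge1/2$ or $p=2$.
\end{theorem}

Thus the compensation seen in the simulations restores the $\sqrt n$ rate for every $\gamma$, but it restores the limit \eqref{eq:known} only for $\gamma\ge1/2$. As $\gamma\to0$ we have $\kappa\to1$, so the spatial median asymptotically doubles the variance. The multiscale spatial median gives $N(0,W)$ for all $\gamma$.

\subsection{Nearly collinear distributions}
\label{sub:line}

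Over all distributions without atoms, the spatial median yields the exact worst-case rate $n^{-1/4}$.

\begin{theorem}\label{th:quarter}
If $F$ has no atoms, then $E\|S_n(\mu_n)-S(F,\mu(F))\|^2\le16\,n^{-1/2}$. Conversely, there is a $c>0$ such that for every large $n$ there are distributions $F_0,F_1$ on $\R^2$ with bounded densities, $F_0$ symmetric about $0$, with the following properties.
\begin{enumerate}[(I)]
\item Under $F_0$, $\|S_n(\mu_n)-S(F_0,0)\|\ge n^{-1/4}/100$ with probability at least $c$.
\item For every estimator $\tilde S_n$ there is a $j\in\{0,1\}$ such that, under $F_j$, $\|\tilde S_n-S(F_j,\mu(F_j))\|\ge n^{-1/4}/200$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

By (I), passing from $\mu_n$ to $\hat t_n$ improves the worst-case rate over symmetric atomless distributions from $n^{-1/4}$ to $n^{-1/2}$. By (II), no estimator achieves such an improvement once symmetry is dropped.

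\appendix
\section{Proofs}

We take $t=0$ throughout. The empirical mean is denoted by $P_n$, and $E[f;A]$ and $P_n[f;A]$ are the means of $f\one_A$. Let $G(r)=P(|X|\le r)$, with empirical version $G_n$. Tensor powers of $\Hi$ carry their Hilbert norms. For $u\ne0$ put
\[
 R(x,u)=Q(x-u)-Q(x)-\one_{\{|x|>|u|\}}\frac{\ell(x)u}{|x|},\qquad
 B_{n,r}=P_n\Big[\frac{\ell(X)}{|X|};|X|>r\Big],
\]
so that
\begin{equation}\label{eq:dec}
 S_n(u)-S_n(0)=B_{n,|u|}u+P_nR(X,u).
\end{equation}
For $u=0$, both $R(x,u)$ and the linear term are read as zero. Further, let $D_n(u)=\sup_{h>0}|\Delta_n(h,u)|$ and
\[
 V_n(H)=\sum_{m\in\{1,3\}}\ \sup_{h\le H}\big|\sqrt n\,(P_n-E)[s(X)^{\otimes m};|X|\le h]\big|,\qquad0<H\le\infty.
\]
The first two lemmas hold for every sample. Part (c) below is what replaces the inverse moments: it bounds the remainder by increments of monotone score functions.

\begin{lemma}\label{lem:det}
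Let $r=|u|>0$. Then
\begin{enumerate}[(a)]
\item $\|R(x,u)\|\le3\sqrt2\,\min(1,r^2/|x|^2)$ for all $x$,
\item $\|R(x,u)\|\le3r\,\|Q(x)-Q(u)\|/|x-u|$ for $x\notin\{0,u\}$,
\item $\sqrt n\,G_n(h)\le2hD_n(u)/r$ for $h\ge r$, and $\sqrt n\,P_n\|R(X,u)\|\le17D_n(u)$,
\item $\sqrt n\,\|(B_{n,r}-B_r)u\|\le4V_n(H)+2(r/H)V_n(\infty)$ for $r\le H\le\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For nonzero $x,y$, the norm $\|Q(x)-Q(y)\|$ is $\sqrt2$ times the sine of the angle between them. For $x\notin\{0,u\}$ the law of sines gives
\begin{equation}\label{eq:sines}
 \frac{\|Q(x-u)-Q(x)\|}{r}=\frac{\|Q(x-u)-Q(u)\|}{|x|}=\frac{\|Q(x)-Q(u)\|}{|x-u|},
\end{equation}
and the common value is at most $\sqrt2/|x|$. If $|x|\le r$, then $R(x,u)=Q(x-u)-Q(x)$ has norm at most $\sqrt2$, and (a) and (b) follow. If $|x|>r$, we expand $|x-u|^2Q(x-u)=(x-u)\otimes(x-u)$, as \citet{DVT2014} do, to get
\[
 R(x,u)=\frac{2\langle x,u\rangle}{|x|^2}\{Q(x-u)-Q(x)\}+\frac{r^2}{|x|^2}\{Q(u)-Q(x-u)\}.
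\]
So $\|R(x,u)\|$ is at most $3r^2/|x|$ times the common value in \eqref{eq:sines}. This proves (a) and (b).

Being the gradient of a convex function, $s_{2h}$ satisfies $\langle s_{2h}(x)-s_{2h}(x-u),s(u)\rangle\ge0$ for all $x$. If $|x|\le h$ and $r\le h$, this inner product equals $r/(2h)$. Averaging over the sample gives the first part of (c). Hence
\[
 \sqrt n\,P_n\min(1,r^2/|X|^2)=\int_r^\infty\frac{2r^2}{h^3}\sqrt n\,G_n(h)\,dh\le4D_n(u),
\]
and the second part follows from (a), since $12\sqrt2<17$.

For (d), let $U(h)=\sqrt n(P_n-E)[\ell(X);|X|\le h]$. By the definition of $\ell$, its operator norm is at most $2V_n(h)$. Fubini's theorem gives
\[
 \sqrt n\,r\,(B_{n,r}-B_r)=\int_r^\infty\frac r{h^2}\{U(h)-U(r)\}\,dh,
\]
and it remains to split the integral at $H$.
\end{proof}

\begin{lemma}\label{lem:T}
For all $u\in\Hi$ and $H>0$, we have $D_n(u)\le2\{T_n(u)+T_n(0)\}$ and
\[
 \sup_{0<h\le H}|\Delta_n(h,u)-\Delta_n(H,u)|\le2\{T_n(u)+T_n(0)\}\,G_n(H+|u|)^{1/4}.
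\]
\end{lemma}

\begin{proof}
Since $w_h(x)s(x)=s(x)-s_h(x)$, definition \eqref{eq:T} gives
\[
 \sqrt n\,|P_ns(X-u)-P_ns_h(X-u)|\le T_n(u)\,G_n(h+|u|)^{1/4}.
\]
Thus $\sqrt n\,|P_ns_h(X-u)-P_ns_H(X-u)|\le2T_n(u)G_n(H+|u|)^{1/4}$ for $h\le H$. Applying this at $u$ and at $0$ proves the second claim. The first follows as $H\to\infty$, because $s_H\to0$ pointwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bound}]
We use the following case of Theorem~3.5 of \citet{Pinelis1994}. If $M_k$ are the partial sums of independent centered vectors of norm at most $b$ in a separable Hilbert space, then
\begin{equation}\label{eq:pin}
 P\Big(\max_{k\le m}|M_k|\ge y\Big)\le2\exp\{-y^2/(2mb^2)\}.
\end{equation}
By polarization, \eqref{eq:S} gives $E\{s(X)^{\otimes3}\mid|X|\}=0$. Contracting two indices gives $E\{s(X)\mid|X|\}=0$. In particular $B_r=0$ for all $r$.

Condition on $|X_1|,\ldots,|X_n|$ and order the observations by their norms, breaking ties by index. The signs $s(X_{(i)})$ are then independent and centered, and so are their third tensor powers. Let
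\[
 M_k=\sum_{i\le k}s(X_{(i)}),\qquad\Lambda=\max_{1\le k\le n}\frac{|M_k|}{(nk)^{1/4}}.
\]
Applying \eqref{eq:pin} to each of the ranges $4^{-j-1}n<k\le4^{-j}n$ yields
\[
 P(\Lambda\ge\tau)\le\min\Big\{1,\ 2\sum_{j\ge0}e^{-2^j\tau^2/4}\Big\}\le3e^{-\tau^2/4}.
\]
The last step uses $2\sum_jy^{2^j}\le2y/(1-y)\le3y$ for $y\le1/3$. Since $w_h(x)=h^{-1}\int_0^h\one_{\{|x|\le r\}}dr$, Jensen's inequality gives
\[
 \Big|\sum_iw_h(X_i)s(X_i)\Big|\le\frac\Lambda h\int_0^h\{n^2G_n(r)\}^{1/4}dr\le\Lambda\Big\{n\sum_iw_h(X_i)\Big\}^{1/4}.
\]
Hence $T_n(0)\le\Lambda$.

The term $m=1$ of $V_n(\infty)$ is also at most $\Lambda$. By \eqref{eq:pin}, the term $m=3$ exceeds $\tau$ with probability at most $2e^{-\tau^2/2}$. By \eqref{eq:pin} again, now unconditionally and with $b=\sqrt2$, the quantity $\sqrt n\|S_n(0)-S(F,0)\|$ exceeds $\tau$ with probability at most $2e^{-\tau^2/4}$. Outside these three exceptional events, \eqref{eq:dec} and the two lemmas show that, for all $u$,
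\[
 \sqrt n\,\|S_n(u)-S(F,0)\|\le\tau+4V_n(\infty)+17D_n(u)\le9\tau+34\{T_n(u)+\tau\}.
\]
Finally, $T_n(\hat t_n)\le T_n(0)+1\le\tau+1$.
\end{proof}

We prove Theorem~\ref{th:gen} next and then deduce Theorem~\ref{th:main}.

\begin{proof}[Proof of Theorem \ref{th:gen}]
Write $\rho_n=|t_n|$, $v_n=s(t_n)$ and $Y_n=\sqrt n\,P_n\|R(X,t_n)\|$.

\emph{Step 1: the rate of $t_n$.} This step uses only (I). Fix $h_0>0$ with $G(h_0)>0$. Lemma~\ref{lem:det}(c) with $h=\max(h_0,\rho_n)$ gives
\[
 G_n(h_0)\min(1,\rho_n/h_0)\le2D_n(t_n)/\sqrt n,
\]
so $\sqrt n\rho_n=O_P(1)$. Likewise, $t_n\ne0$ implies $G_n(0)\le2D_n(t_n)/\sqrt n$. If $G(0)>0$, it follows that $P(t_n=0)\to1$, and the theorem holds. From now on let $G(0)=0$.

\emph{Step 2: the linear term.} Symmetrize each of the two suprema in $V_n(H)$ with independent random signs. Given the sample, each is then the maximal norm of a martingale with $nG_n(H)$ increments of norm at most $n^{-1/2}$, taken in the order of the $|X_i|$. Symmetrization and Doob's $L_2$ inequality each cost a factor $2$, so $EV_n(H)\le8G(H)^{1/2}$. We apply Lemma~\ref{lem:det}(d), letting first $n\to\infty$ and then $H\to0$. Together with (III) and Step~1, this gives
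\[
 \sqrt n\,B_{n,\rho_n}t_n=B\sqrt n\,t_n+o_P(1).
\]
By \eqref{eq:dec} it remains to prove $Y_n\cip0$.

\emph{Step 3: reduction to location errors of exact order $n^{-1/2}$.} The map $s_h$ is Lipschitz with constant $1/h$, so $|\Delta_n(h,t_n)|\le\sqrt n\rho_n/H$ for $h\ge H$. Lemma~\ref{lem:det}(c) therefore gives
\[
 Y_n\le17\{\omega_n(H)+\sqrt n\rho_n/H\}.
\]
Given $\varepsilon>0$, choose $H$ with $\limsup_nP\{\omega_n(H)>\varepsilon\}\le\varepsilon$. Then
\[
 \limsup_nP(Y_n>34\varepsilon,\ \sqrt n\rho_n\le\varepsilon H)\le\varepsilon.
\]
In view of Step~1, it suffices to show for fixed $0<\eta<K<\infty$ that
\begin{equation}\label{eq:goal}
 Y_n\one_{A_n}\cip0,\qquad\text{where }A_n=\{\eta\le\sqrt n\rho_n\le K\}.
\end{equation}
This is trivial if $P(A_n)\to0$. It also holds if $E|X|^{-1}<\infty$, since then
\[
 E(Y_n\one_{A_n})\le5\sqrt n\,E\min\{1,K^2/(n|X|^2)\}\to0
\]
by Lemma~\ref{lem:det}(a) and dominated convergence. So we may assume that
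\[
 \beta=\limsup_nP(A_n)>0\qquad\text{and}\qquad a_h=E[|X|^{-1};|X|>h]\to\infty\quad(h\downarrow0).
\]

\emph{Step 4: the shape of $F$ near the origin.} In the remaining case, (I) and (II) force $F$ to resemble a uniform distribution on a line near $0$, with $t_n$ pointing along that line. Precisely, we claim that there are a unit vector $e$ and a constant $c\in[0,\infty)$ such that
\begin{equation}\label{eq:struct}
 E\frac{\|Q(X)-Q(e)\|^2}{|X|}<\infty,\qquad
 \one_{A_n}\|Q(v_n)-Q(e)\|\cip0,\qquad
 \lim_{h\downarrow0}\frac{G(h)}h=c.
\end{equation}
For unit vectors $v$ put
\[
 J_h(v)=E\Big[\frac{\|Q(X)-Q(v)\|^2}{2|X|};|X|>h\Big],\qquad d_h(v)=\frac{G(h)}h+J_h(v).
\]
The triangle inequality gives
\begin{equation}\label{eq:tri}
 a_h\|Q(v)-Q(v')\|^2\le4\{J_h(v)+J_h(v')\}.
\end{equation}

Let $\mathcal C$ be the set of positive continuity points of $G$, and fix $h\in\mathcal C$. The map $s_h$ has Fr\'echet derivative $s_h'(x)=I/h$ for $|x|<h$ and $s_h'(x)=\{I-Q(x)\}/|x|$ for $|x|>h$. The function
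\[
 x\mapsto\sup_{0<|u|\le\delta}|s_h(x)-s_h(x-u)-s_h'(x)u|/|u|
\]
is bounded by $2/h$ and tends to zero $F$-almost everywhere as $\delta\downarrow0$. Moreover, $P_ns_h'(X)\to Es_h'(X)$ in operator norm, by the law of large numbers for the scalar and the Hilbert--Schmidt part of $s_h'$. Since $\langle Es_h'(X)v,v\rangle=d_h(v)$, we obtain
\begin{equation}\label{eq:lin}
 \langle\Delta_n(h,t_n),v_n\rangle=\sqrt n\rho_n\,d_h(v_n)+o_P(1)\qquad\text{on }A_n.
\end{equation}
By (I), for each $\varepsilon>0$ there is hence a constant $L_\varepsilon$, not depending on $h$, with
\begin{equation}\label{eq:tight}
 \limsup_nP\big(A_n\cap\{d_h(v_n)>L_\varepsilon\}\big)\le\varepsilon\qquad\text{for all }h\in\mathcal C.
\end{equation}

Take $L=L_{\beta/2}$. By \eqref{eq:tight}, for every $h\in\mathcal C$ there is a nonrandom unit vector $e_h$ with $d_h(e_h)\le L$. For $h'\le h$ in $\mathcal C$ we have $J_h(e_{h'})\le J_{h'}(e_{h'})\le L$, so \eqref{eq:tri} gives $\|Q(e_h)-Q(e_{h'})\|^2\le8L/a_h$. Thus $Q(e_h)$ converges as $h\downarrow0$. The limit is an orthogonal projection of Hilbert--Schmidt norm one, so it equals $Q(e)$ for a unit vector $e$. For fixed $h$, $J_h(v)$ is a Lipschitz function of $Q(v)$. Hence $J_h(e)\le L$ for all $h\in\mathcal C$, and monotone convergence proves the first claim in \eqref{eq:struct}.

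On $A_n\cap\{d_h(v_n)\le L_\varepsilon\}$, \eqref{eq:tri} gives $\|Q(v_n)-Q(e)\|^2\le4(L_\varepsilon+L)/a_h$. As $h$ and $\varepsilon$ in \eqref{eq:tight} are arbitrary, the second claim follows.

We may now replace $d_h(v_n)$ by $d_h(e)$ in \eqref{eq:lin}. For $h<H$ in $\mathcal C$ this gives
\[
 \eta\,|d_h(e)-d_H(e)|\le\omega_n(H)+o_P(1)\qquad\text{on }A_n.
\]
Given $\varepsilon>0$, use (II) to choose $H\in\mathcal C$ with $\limsup_nP\{\omega_n(H)>\varepsilon\}<\beta$. The left-hand side is nonrandom, so it is at most $\varepsilon$ for every $h<H$ in $\mathcal C$. Therefore $d_h(e)$ has a finite limit as $h\downarrow0$ in $\mathcal C$. So does $J_h(e)$, and hence so does $G(h)/h$. Right continuity of $G$ removes the restriction to $\mathcal C$, and \eqref{eq:struct} is proved.

\emph{Step 5: proof of \eqref{eq:goal}.} By \eqref{eq:struct} there is a $C$ with $G(h)\le Ch$ for all $h$. Consequently $E[|X|^{-2};|X|>r]\le2C/r$. For each $y\ge0$, the variable $\sqrt n\,G_n(y/\sqrt n)$ has mean tending to $cy$ and variance tending to zero. By monotonicity, it converges to $cy$ in probability uniformly for $y$ in bounded intervals.

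Fix $0<\delta<\eta$ and $b>0$, and put $r_n=b/\sqrt n$. On $A_n$ we bound the contributions to $Y_n$ of three groups of observations.
\begin{enumerate}[(i)]
\item Those with $|X_i|>r_n$. By Lemma~\ref{lem:det}(a) they contribute at most $5K^2n^{-1/2}P_n[|X|^{-2};|X|>r_n]$, whose mean is at most $10CK^2/b$.
\item Those with $|X_i-t_n|<\delta/\sqrt n$. By Lemma~\ref{lem:det}(a) they contribute at most
\[
 5\sqrt n\,\{G_n(\rho_n+\delta/\sqrt n)-G_n(\rho_n-\delta/\sqrt n)\}=10c\delta+o_P(1).
\]
\item All others. By Lemma~\ref{lem:det}(b) they contribute at most
\[
 \frac{3K}\delta\sqrt n\,\Big\{P_n\big[\|Q(X)-Q(e)\|;|X|\le r_n\big]+\|Q(v_n)-Q(e)\|\,G_n(r_n)\Big\}.
\]
The second term in braces is $o_P(n^{-1/2})$ on $A_n$ by \eqref{eq:struct}. By the Cauchy--Schwarz inequality and \eqref{eq:struct}, the first has mean at most
\[
 \Big\{r_nG(r_n)\,E\Big[\frac{\|Q(X)-Q(e)\|^2}{|X|};|X|\le r_n\Big]\Big\}^{1/2}=o(n^{-1/2}).
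\]
\end{enumerate}
Letting $n\to\infty$, and then $b\to\infty$ and $\delta\to0$, proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Theorem~\ref{th:bound}, $T_n(0)$ and $T_n(\hat t_n)$ are bounded in probability. Let $T_n(t_n)=O_P(1)$. Lemma~\ref{lem:T} gives condition (I) of Theorem~\ref{th:gen}. By Step~1 above, $t_n\cip0$, and if $G(0)>0$, then even $P(t_n=0)\to1$, so that (II) is trivial. If $G(0)=0$, then (II) follows from the second inequality of Lemma~\ref{lem:T}. Condition (III) holds with $B=0$, because all $B_r$ vanish.

Hence $\sqrt n\{S_n(t_n)-S_n(0)\}\cip0$, and the normal limit follows from \eqref{eq:known}. For $t_n=\hat t_n$, Theorem~\ref{th:bound}, applied at $u=\hat t_n$ and $u=0$, shows that every power of $\sqrt n\|S_n(\hat t_n)-S_n(0)\|$ is uniformly integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sing}]
The spatial median minimizes a convex criterion whose population version has the unique minimizer $0$, so $\mu_n\cip0$. The coordinates of $s(\cdot-u)$ and $Q(\cdot-u)$, $u\in\R^p$, are bounded, and their subgraphs are fixed Boolean combinations of polynomial inequalities of bounded degree. They thus form VC classes, which are Donsker. They are also $L_2(F)$-continuous at $u=0$. For a Donsker class $\{f_u\}$ with this continuity, $\mu_n\cip0$ implies $\sqrt n\int(f_{\mu_n}-f_0)\,d(P_n-F)\cip0$ \citep[Lemma~19.24]{vdV1998}.

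Put $m_1(u)=Es(u-X)$ and $m_2(u)=S(F,u)-I_p/p$. Almost surely the observations are distinct, so the subgradient condition for $\mu_n$ gives $|P_ns(X-\mu_n)|\le1/n$. Therefore
\begin{equation}\label{eq:two}
\begin{aligned}
 \sqrt n\,m_1(\mu_n)&=\sqrt n\,P_ns(X)+o_P(1),\\
 \sqrt n\,\{S_n(\mu_n)-S_n(0)\}&=\sqrt n\,m_2(\mu_n)+o_P(1).
\end{aligned}
\end{equation}
The function $q(z)=|z|\{Q(z)-I_p/p\}$ is continuous and positively homogeneous. We show that
\begin{equation}\label{eq:m}
 m_2(u)=\kappa\,q(m_1(u))+o(|m_1(u)|)\qquad(u\to0).
\end{equation}

Let first $\gamma\ge1/2$. By symmetry $m_2(u)=ER(X,u)$. By Lemma~\ref{lem:det}(a), this is $O(|u|)$ for $\gamma=1/2$ and $o(|u|)$ for $\gamma>1/2$. For a unit vector $e$, apply Fatou's lemma to $\langle s(X)-s(X-re),e\rangle/r\ge0$. With rotation invariance this gives
\[
 \liminf_{u\to0}|m_1(u)|/|u|\ge(1-1/p)E|X|^{-1}.
\]
The right-hand side is positive, and it is infinite for $\gamma=1/2$. So \eqref{eq:m} holds with $\kappa=0$.

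Now let $\gamma<1/2$. The polynomials $g_1(x)=x$ and $g_2(x)=xx^T-|x|^2I_p/p$ are harmonic and homogeneous, and $m_k(u)=Eg_k(s(u-X))$. Let $\nu$ be the rotation invariant measure with $\nu(|x|\le r)=r^{2\gamma}$ for all $r>0$. Since $g_k$ has mean zero on spheres, scaling gives, for $|e|=1$,
\[
 r^{-2\gamma}m_k(re)=\int_{|x|\le1/r}\{g_k(s(e-x))-g_k(s(-x))\}\,\nu(dx).
\]
The integrand is $O(\min(1,1/|x|))$ and hence $\nu$-integrable. As $r\to0$, the right-hand side converges, uniformly in $e$, to the integral over $\R^p$, which we call $\mathcal I_k(e)$.

To evaluate it, note that $\nu=c_0\int_0^\infty N(0,\frac v2I_p)\,v^{\gamma-1}dv$ for some $c_0>0$. Indeed, both measures are rotation invariant, homogeneous of degree $2\gamma$ and finite on balls. For $Y\sim N(e,\frac v2I_p)$, completing the square and using the mean value property of $g_k$ gives
\[
 E\{g_k(Y)\exp(-\lambda|Y|^2)\}=(1+\lambda v)^{-p/2-k}\exp\Big(-\frac\lambda{1+\lambda v}\Big)\,g_k(e).
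\]
We insert $|Y|^{-k}=\Gamma(k/2)^{-1}\int_0^\infty\lambda^{k/2-1}\exp(-\lambda|Y|^2)\,d\lambda$, substitute $z=\lambda v$ and integrate over $\lambda$ first. This yields $\mathcal I_k(e)=c_kg_k(e)$ with
\[
 c_k=c_0\frac{\Gamma(\frac k2-\gamma)}{\Gamma(\frac k2)}\int_0^\infty\frac{z^{\gamma-1}\,dz}{(1+z)^{(p+k)/2+\gamma}}
 =c_0\frac{\Gamma(\frac k2-\gamma)\,\Gamma(\gamma)\,\Gamma(\frac{p+k}2)}{\Gamma(\frac k2)\,\Gamma(\frac{p+k}2+\gamma)}>0.
\]
Thus $m_k(u)=|u|^{2\gamma}\{c_kg_k(s(u))+o(1)\}$. Since $c_2/c_1=\kappa$, \eqref{eq:m} follows.

The pair $\sqrt n\,(P_ns(X),\,S_n(0)-I_p/p)$ converges in distribution to $(Z,\Xi)$, with independent components because the third moments of $s(X)$ vanish. Now \eqref{eq:two} and \eqref{eq:m} give the limit $\Xi+\kappa q(Z)$.

The variables $|Z|$ and $s(Z)$ are independent, $s(Z)$ is distributed as $s(X)$, and $E|Z|^2=1$. So $q(Z)$ has mean zero and covariance $W$. For $p=2$, write $Z=|Z|(\cos\vartheta,\sin\vartheta)$. Then $q(Z)$ is a linear function of $|Z|(\cos2\vartheta,\sin2\vartheta)$, which is distributed as $Z$, so the limit is normal. For $p\ge3$ and $\kappa>0$,
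\[
 E\tr\big[\{\Xi+\kappa q(Z)\}^3\big]=\kappa^3E|Z|^3\,\frac{(p-1)(p-2)}{p^2}\ne0,
\]
which is impossible for a centered normal matrix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:quarter}]
For the upper bound let $\mu(F)=0$. As $F$ has no atoms, $Es(X)=0$, and $|P_ns(X-\mu_n)|\le1/n$ almost surely. For nonzero $x,y$ enclosing the angle $\alpha$,
\[
 \langle s(x)-s(y),x-y\rangle=(|x|+|y|)(1-\cos\alpha),\qquad\|Q(x)-Q(y)\|^2\le4(1-\cos\alpha).
\]
Hence $\|Q(x)-Q(x-u)\|^2\le4\langle s(x)-s(x-u),s(u)\rangle$, and this also holds for $x\in\{0,u\}$. Averaging at $u=\mu_n$ gives
\[
 E\|S_n(\mu_n)-S_n(0)\|^2\le4E|P_ns(X)|+4/n\le8n^{-1/2}.
\]
Since $E\|S_n(0)-S(F,0)\|^2\le1/n$ and $\sqrt8+1<4$, the upper bound follows.

For the lower bounds let $(x_j,y_j)$, $j=1,\ldots,4$, be the points $(1,1)$, $(2,0)$, $(-1,-1)$, $(-2,0)$. For small $\theta>0$, consider the four discs with centers $(x_j,\theta y_j)$ and radius $\theta^3$. Let $\tilde F$ be any distribution on their union. Denote the masses of the discs by $\pi_j$, and put
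\[
 \xi=\theta^{-2}(\pi_3+\pi_4-\pi_1-\pi_2),\qquad\zeta=\theta+\max_j|\pi_j-\tfrac14|.
\]
For $u=(x,\theta y)$, Taylor expansion gives, uniformly on compact subsets of $\{(x,y):|x|<1\}$,
\begin{align}
 \theta^{-2}\Big\{\int|z-u|\,\tilde F(dz)-\sum_j\pi_j|x_j|\Big\}&=\xi x+f(x,y)+O(\zeta),\label{eq:obj}\\
 \theta^{-1}S(\tilde F,u)_{12}&=\frac14\sum_j\sigma_j+O(\zeta),\label{eq:off}
\end{align}
where $\sigma_j=(y_j-y)/(x_j-x)$ and $f(x,y)=\frac18\sum_j(y_j-y)^2/|x_j-x|$.

At $z_0=(1/2,5/14)$ we have $(\sigma_1,\ldots,\sigma_4)=(27,-5,19,3)/21$. Thus $\frac14\sum_j\sigma_j=11/21$ there, and
\[
 \partial_yf(z_0)=-\frac14\sum_j\sign(x_j)\sigma_j=0,\qquad
 \partial_xf(z_0)=\frac18\sum_j\sign(x_j)\sigma_j^2=\frac{16}{147}.
\]
The Hessian of $f$ is $\frac14\sum_j|x_j-x|^{-1}(\sigma_j,-1)^T(\sigma_j,-1)$, which is positive definite at $z_0$. So $z_0$ is a strict local minimizer of $\xi_0x+f(x,y)$, where $\xi_0=-16/147$.

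Take a small circle around $z_0$. If $\zeta$ and $|\xi-\xi_0|$ are small enough, the left-hand side of \eqref{eq:obj} is larger on this circle than at $z_0$. Being convex, it then has all its global minimizers inside the circle. By \eqref{eq:off}, there is hence an $\varepsilon>0$ such that
\begin{equation}\label{eq:jump}
 |S(\tilde F,\mu(\tilde F))_{12}-11\theta/21|\le\theta/200\qquad\text{if }\zeta\le\varepsilon\text{ and }|\xi-\xi_0|\le\varepsilon.
\end{equation}

Now let $\theta=n^{-1/4}$, and let $F_0$ be uniform on the union of the discs. It is symmetric with spatial median $0$, and \eqref{eq:off} gives $|S(F_0,0)_{12}-\theta/2|\le\theta/200$ for large $n$. Since $11/21-1/2=1/42$, every $\tilde F$ covered by \eqref{eq:jump} satisfies
\[
 \|S(\tilde F,\mu(\tilde F))-S(F_0,0)\|>\theta/100.
\]
For (I), let $\tilde F$ be the empirical distribution of a sample from $F_0$. Then $\zeta\cip0$ and $\xi\cid N(0,1)$, so the conditions in \eqref{eq:jump} hold with probability bounded away from zero.

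For (II), let $F_1$ be uniform on each disc, with $\pi_1=\pi_2=(1-\xi_0\theta^2)/4$ and $\pi_3=\pi_4=(1+\xi_0\theta^2)/4$. It is covered by \eqref{eq:jump} for large $n$, and its $\chi^2$ divergence from $F_0$ is $\xi_0^2/n$. The total variation distance between the $n$-fold products is thus at most $\frac12\{\exp(\xi_0^2)-1\}^{1/2}<\frac12$. The two events $\{\|\tilde S_n-S(F_j,\mu(F_j))\|<\theta/200\}$, $j=0,1$, are disjoint. Their probabilities under the respective $F_j$ therefore sum to at most $3/2$, which proves (II).
\end{proof}

\end{document}
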